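# Deterministic Finite-State Tracking in Lattice Exponential Families: The Order of Memory With and Without a Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to constant factors, how many memory states a deterministic forecaster needs to track a drifting exponential family at the minimax rate under logarithmic loss. The family is fixed, with a finite alphabet, a $d$-dimensional integer-valued sufficient statistic, and a compact convex parameter set. If the parameter moves by $v\le1$ per round on average, the minimax per-round regret on long individual sequences has order $\epsilon=v^{2/3}$. We prove that $\Theta(\epsilon^{-(d+1)})$ states are necessary and sufficient to attain this order, and that the number drops to $\Theta(\epsilon^{-d})$ if the forecaster is told the time. Polynomially fewer states force polynomially larger regret. With a clock, the minimax regret for $K$ states, horizon $T\ge2$ and variation $V\le T$ has order $\log T+T^{1/3}V^{2/3}+TK^{-1/d}$.**

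## I. Introduction

In *sequential probability assignment*, a forecaster reads an arbitrary sequence $x_1,x_2,\ldots$. It announces a distribution $q_t$ before seeing $x_t$ and then pays $-\log q_t(x_t)$. Given an exponential family $\{p_\theta\}$, its *tracking regret* against parameters $u_1,\ldots,u_T$ is

$$\sum_{t=1}^T\log\frac{p_{u_t}(x_t)}{q_t(x_t)}.\tag{1.1}$$

The difficulty of the comparison is measured by the *variation* $V=\sum_{t<T}\|u_{t+1}-u_t\|$.

Raginsky, Marcia, Silva and Willett [1] proved that mirror descent has regret $O(\log T+TV)$ on a fixed family with bounded curvature; see [2] for later refinements. They emphasize that their method needs very little memory. It keeps only the current parameter, although its step size also uses the round number.

We ask how far the regret and the memory can be improved together, and whether the round number is needed. For deterministic forecasters and a fixed finite-alphabet family with integer-valued statistic, we obtain the following answers.

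- **Without a clock.** Let $V=vT$ with $0<v\le1$, and let $T\to\infty$. Per-round regret of the minimax order $\epsilon=v^{2/3}$ takes $\Theta(\epsilon^{-(d+1)})$ states. The lower bound allows any transition rule and any predicted distributions.
- **With a periodic clock.** If the time is supplied modulo a power of two $P$, the requirement is $\Theta(\epsilon^{-d}(1+1/(\epsilon P)))$ states. Thus a register of $\Theta(\epsilon^{-d})$ states together with a counter modulo about $1/\epsilon$ is an optimal design.
- **With a full clock.** For $T\ge2$ and $V\le T$, the minimax regret with $K$ states has order $\log T+T^{1/3}V^{2/3}+TK^{-1/d}$.

The rate $T^{1/3}V^{2/3}$ is known when memory is unrestricted. Baby and Wang obtained it for forecasting noisy sequences [3] and for exp-concave losses [4], and recent bounds appear in [5], [6]. These upper bounds carry logarithmic factors. The methods for adversarial losses aggregate several base learners, and Lu and Hazan [7] study how to reduce their number. None of these results counts memory states.

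State counts are known for *constant* comparators. On binary sequences, Meron and Feder [8] showed that $O(\epsilon^{-3/2})$ states give per-round regret $\epsilon$ without a clock. Dar and Feder [9] treated real-valued sequences under square loss. Our binary tracking bound is $\Omega(\epsilon^{-2})$, so tracking costs polynomially more. The value of a clock in finite-memory hypothesis testing goes back to Cover and Hellman [10], [11]; see the survey [12].

We borrow from [8], [9] the reduction to cycles of the machine and the adversary that steers toward a target parameter. Our algorithm combines the dual update of [1] with the rescaling of counts used in adaptive coding [13] and with restarts triggered by drift, as in [3]. The main new ingredient is the lower bound. It shows that a tracker must certify that time has passed, and it counts the states this takes by colliding two independent runs.

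## II. Exponential families and finite-state strategies

Let $\mathcal X$ be finite and let $p_0$ be a positive distribution on $\mathcal X$. Let $\phi:\mathcal X\to\mathbb Z^d$ be such that $1,\phi_1,\ldots,\phi_d$ are linearly independent. Put

$$p_\theta(x)=p_0(x)e^{\langle\theta,\phi(x)\rangle-\Phi(\theta)},\qquad \ell(x,\theta)=-\log p_\theta(x),$$

where $\Phi$ is the log partition function. Comparators lie in a compact convex set $\Lambda\subset\mathbb R^d$ with nonempty interior. Product Bernoulli, multinomial and Ising models all have this form.

Positive constants $c,C$, and those implied by $\asymp$, depend only on $(\mathcal X,p_0,\phi,\Lambda)$. On compact sets, the eigenvalues of $\nabla^2\Phi$ are bounded above and away from zero. Also, $\|p_u-p_{u'}\|_1\asymp\|u-u'\|$ on $\Lambda$.

A *$K$-state strategy* $\mathcal A$ has a set $\mathcal S$ of at most $K$ states and an initial state. In round $t$ and state $s$, it announces a distribution $q_{t,s}$ on $\mathcal X$ and moves to the state $F_t(s,x_t)$. It has *period* $P$ if $q_{t,s}$ and $F_t$ depend on $t$ only through $t\bmod P$. The case $P=1$ means no clock, and $P=\infty$ allows arbitrary dependence on $t$.

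Let $R_T(\mathcal A,V)$ be the supremum of (1.1) over all data and all comparators of variation at most $V$. Define

$$\rho(\mathcal A,v)=\limsup_{T\to\infty}\frac{R_T(\mathcal A,vT)}{T}.$$

For any distributions $p>0$ and $q$,

$$\max_x\log\frac{p(x)}{q(x)}\ \ge\ \log\Big(1+\tfrac12\|p-q\|_1\Big)\ \ge\ \tfrac14\|p-q\|_1.\tag{2.1}$$

In particular, a sequence can always be extended without lowering the regret against a given comparator.

## III. Tracking with finitely many states

### A. Proposed algorithm

Let $G=\max_{x,k}|\phi_k(x)|$, $\mathcal Z=[-G,G]^d$ and $\Lambda'=\Lambda+[-1,1]^d$. Define

$$\Phi^*(z)=\max_{\theta\in\Lambda'}\{\langle\theta,z\rangle-\Phi(\theta)\}.$$

Since $\Phi$ is strongly convex on $\Lambda'$, the maximizer $\hat\theta(z)=\nabla\Phi^*(z)$ is Lipschitz in $z$.

The algorithm keeps a sum $S\in\mathbb Z^d$ and an integer weight $m$. Its dual parameter $z=S/m$ follows mirror descent with step size $1/(m+1)$. Time is divided into *epochs*, each with a *scale* $n$ and an *anchor* $a$. The parameters are a power of two $w$ and a constant $\gamma$.

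**Algorithm 1**

```
Initialize n = 1, m = 1, S = 0, a = 0
for t = 1, 2, ... do
    Predict with parameter θ̂(S/m) and observe x_t
    m ← m + 1;  S ← S + φ(x_t);  z ← S/m
    if ‖z − a‖ > γ/√n then n ← n/4            (alarm)
    else if m = 16n then n ← min(2n, w)       (timeout)
    if an alarm or timeout occurred then start a new epoch:
        m ← the integer in [n, 2n) congruent to t + 1 modulo n
        S ← mz, with each coordinate rounded toward zero
        a ← a point of n^(−1/2) Z^d nearest to S/m
end for
```

The analysis uses

$$B(u,z)=\Phi(u)+\Phi^*(z)-\langle u,z\rangle.$$

For $u\in\Lambda$ and $z\in\mathcal Z$, write $y=z-\nabla\Phi(u)$. Then

$$\sqrt{B(u,z)}\asymp\|y\|,\qquad \sqrt B\text{ is Lipschitz on }\Lambda\times\mathcal Z.\tag{3.1}$$

To see this, note that $B$ is the maximum over $\theta\in\Lambda'$ of $\langle\theta-u,y\rangle$ minus a Bregman divergence of order $\|\theta-u\|^2$. This gives the upper bound, and the choice $\theta=u+cy$ gives the lower bound. The gradients $\nabla_uB=-y$ and $\nabla_zB=\hat\theta(z)-\hat\theta(\nabla\Phi(u))$ have norm at most $C\sqrt B$, which gives the Lipschitz property.

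### B. Tracking regret of the algorithm

**Theorem 3.1.** For a sufficiently large constant $\gamma$, Algorithm 1 is a strategy with period $w$ and at most $Cw^d$ states. For all $T$ and $V$, it satisfies

$$R_T(\mathcal A,V)\le C\big(1+\log w+T/w+\sqrt w\,V\big).$$

*Proof:* Take $\gamma\ge4G\sqrt d$. We always have $z\in\mathcal Z$, and $a$ is within $\sqrt d/2$ of $\mathcal Z$. Hence no alarm occurs when $n\le2$, and $n$ remains a power of two in $[1,w]$.

At the start of round $t$,

$$n\le m<16n,\qquad m\equiv t\pmod n,\qquad\|S/m-a\|\le\gamma/\sqrt n.$$

Given the clock, it suffices to store $(n,\lfloor m/n\rfloor,S,a)$. For each $n$ there are at most $15(32Gn+1)^d(2\gamma+1)^d$ possibilities. Summing over $n$ bounds the number of states.

In the rest of the proof, constants do not depend on $\gamma$ until we fix it.

*One epoch.* Let $z'=(mz+\phi(x))/(m+1)$ and $\theta=\hat\theta(z)$. By the smoothness of $\Phi^*$,

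$$\begin{aligned}\ell(x,\theta)-\ell(x,u)&=\langle u-\theta,\phi(x)-z\rangle-B(u,z)\\&\le mB(u,z)-(m+1)B(u,z')+\frac C{m+1}.\end{aligned}\tag{3.2}$$

In epoch $k$, let $\bar u_k$ minimize $B(u_t,a)$ among the comparator values in that epoch. Let $\alpha_k$ and $\beta_k$ be the values of $\sqrt{mB(\bar u_k,z)}$ at the start and end of the epoch, the latter taken before rescaling. Summing (3.2) shows that the regret against $\bar u_k$ is at most $\alpha_k^2-\beta_k^2+C$.

Next,

$$\ell(x_t,\bar u_k)-\ell(x_t,u_t)=\langle u_t-\bar u_k,\phi(x_t)-a\rangle+B(\bar u_k,a)-B(u_t,a).$$

The last difference is nonpositive. Throughout the epoch, including its end, $\|z-a\|\le2\gamma/\sqrt n$. The partial sums of $\phi(x_t)-a$ are increments of $m(z-a)$, so they have norm at most $64\gamma\sqrt n$. Summation by parts bounds the total of the inner products by $C\gamma\sqrt w$ times the variation within the epoch.

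If there are $N$ epochs, the regret is therefore at most

$$\sum_{k=1}^N(\alpha_k^2-\beta_k^2)+CN+C\gamma\sqrt w\,V.\tag{3.3}$$

*Combining epochs.* Each rescaling at least halves the weight and moves $z$ by at most $\sqrt d/m$, where $m$ is the new weight. By (3.1), there is a constant $C_1$ such that

$$\alpha_k\le\beta_k+C_1\gamma,\qquad \alpha_{k+1}\le\frac{\beta_k}{\sqrt2}+C_1+C_1\sqrt w\,\|\bar u_{k+1}-\bar u_k\|.\tag{3.4}$$

If epoch $k$ ends in an alarm, then $z$ has moved by at least $\gamma/(2\sqrt n)$. In that case (3.1) also gives $\alpha_k+\beta_k\ge c\gamma$.

Put $M=20C_1\gamma$ and $\chi(y)=y^2-(y-M)_+^2$ for $y\ge0$. This function is convex, increasing and $2M$-Lipschitz. The first inequality in (3.4) gives

$$\alpha_k^2-\beta_k^2\le\chi(\alpha_k)-\chi(\beta_k)+2C_1\gamma(\alpha_k-M)_+\le1.1\chi(\alpha_k)-\chi(\beta_k).$$

The second inequality, together with convexity, gives

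$$1.2\chi(\alpha_{k+1})\le0.9\chi(\beta_k)+5C_1^2+C\gamma\sqrt w\,\|\bar u_{k+1}-\bar u_k\|.$$

Since $\alpha_1\le C$, summing yields

$$\sum_k(\alpha_k^2-\beta_k^2)\le CN+C\gamma\sqrt w\,V-0.1\sum_k\big(\chi(\alpha_k)+\chi(\beta_k)\big).$$

If there are $N_a$ alarms, the last sum is at least $c\gamma^2N_a$.

There are at most $2N_a+\log_2w$ timeouts below scale $w$, and at most $T/w$ timeouts at scale $w$. Thus $N\le3N_a+1+\log_2w+T/w$. Choose $\gamma$ large enough that the total coefficient of $N_a$ in (3.3) is negative. The stated bound follows. ■

### C. A lower bound without a clock

For $P=1$, write $q_s$ and $F(s,x)$, and discard unreachable states. A *cycle* is a word that leads from some state back to that state.

**Theorem 3.2.** There are constants $A\ge1$ and $c>0$ with the following property. Let a $K$-state strategy have period 1 and positive predictions. Let $\epsilon>0$, $J\ge1$ and $\Delta=A\sqrt{J\epsilon}$. Assume:

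> **(C)** On every cycle of length $m$, the regret is at most $\epsilon m+JN$ against every comparator that uses two points of $\Lambda$ at distance at most $2\Delta$ and switches $N$ times, counted cyclically.

Then

$$K\ge c\,\epsilon^{-(d+1)}J^{-(d+3)}.$$

We first construct a potential that must fall along a certain random run. We then show that it can fall only if the run passes through many layers of states. Finally, we show that these layers cannot be narrow.

*Proof:* Constants do not depend on $A$ until it is fixed in Step 3. We may assume that $\Delta$ is below a small constant. Otherwise the claim follows from $K\ge1$, because $\epsilon^{-(d+1)}J^{-(d+3)}\le(J\epsilon)^{-(d+1)}$. Note that $\epsilon\le\Delta^2$.

Write $g_u(s,x)=\log(p_u(x)/q_s(x))$. For a function $f$ on states, write $\partial f(s,x)=f(F(s,x))-f(s)$.

*Step 1: A parameter with few nearby states.* Let $\Pi$ be the orthogonal projection in $\mathbb R^{\mathcal X}$ onto the complement of $\operatorname{span}\{1,\phi_1\}$. For a constant $C_2$ specified in Step 3, call $s$ *near* $u$ if

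$$\|p_u-q_s\|_1\le C_2\Delta,\qquad\|\Pi g_u(s,\cdot)\|\le C_2\Delta^2.$$

Suppose $s$ is near both $u$ and $u'$. The first condition gives $|u_1-u_1'|\le C\Delta$. The second gives $|u_k-u_k'|\le C\Delta^2$ for $k\ge2$, because $\Pi\phi_2,\ldots,\Pi\phi_d$ are linearly independent. So each state is near a set of parameters of volume at most $C\Delta^{2d-1}$.

Averaging over a fixed ball in the interior of $\Lambda$ gives a point $u^\circ$ whose set $\mathcal N$ of near states satisfies

$$|\mathcal N|\le CK\Delta^{2d-1}.\tag{3.5}$$

Put $u(a)=u^\circ+ae_1$ and $\psi(a)=\Phi(u(a))$ for $|a|\le\Delta$. Let $H$ bound the eigenvalues of $\nabla^2\Phi$ on $\Lambda$.

*Step 2: Potentials.* Form a directed graph on $\mathcal S\times\{+,-\}$. Give the edge $(s,\pm)\to(F(s,x),\pm)$ weight $g_{u(\pm\Delta)}(s,x)-\epsilon$. Give each edge $(s,\pm)\to(s,\mp)$ weight $-J$.

By (C), no closed walk has positive weight. Let $Y_\pm(s)$ be the largest weight of a walk ending at $(s,\pm)$, with the empty walk allowed. Then

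$$\sigma_\pm:=\partial Y_\pm-g_{u(\pm\Delta)}+\epsilon\ge0,\qquad|Y_+-Y_-|\le J.$$

Define

$$h=\frac{Y_+-Y_-}{2\Delta},\qquad\bar Y=\frac{Y_++Y_-}2,\qquad W=\frac{2J}{\Delta^2}=\frac2{A^2\epsilon}.$$

Choose $s_0$ to maximize $\bar Y+h^2/(2W)$, and put $r=h(s_0)/W$. Then $|r|\le\Delta/4$. For $Y=\bar Y+rh$, the choice of $s_0$ gives

$$Y(s)-Y(s_0)\le-\frac{(h(s)-h(s_0))^2}{2W}\qquad\text{for all }s.\tag{3.9a}$$

Write $g=g_{u(r)}$ and $\kappa=(1+H)\Delta^2$. The function $Y$ is a convex combination of $Y_\pm$ with weights $(1\pm r/\Delta)/2\ge1/4$. The same combination of $g_{u(\pm\Delta)}$ is at least $g-H\Delta^2/2$. Hence

$$\sigma:=\partial Y-g+\kappa\ge\tfrac14(\sigma_++\sigma_-)\ge0.$$

Also,

$$\partial h=\phi_1(x)-\frac{\psi(\Delta)-\psi(-\Delta)}{2\Delta}+\frac{\sigma_+-\sigma_-}{2\Delta}.$$

With $\xi(x)=\phi_1(x)-\psi'(r)$, it follows that

$$e:=|\partial h-\xi|\le\frac{2\sigma}\Delta+2H\Delta.\tag{3.9b}$$

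*Step 3: A run along which $Y$ falls.* Let $\pi=\frac12\min_{u\in\Lambda,\,x}p_u(x)$. In state $s$, draw the next symbol from

$$Q_s=p_{u(r)}+\pi\frac{\Pi g(s,\cdot)}{\|\Pi g(s,\cdot)\|},$$

omitting the second term when $\Pi g(s,\cdot)=0$. This is a distribution with $Q_s\ge\pi$, and $\xi$ has mean zero under it. Moreover,

$$\mathbb E_{Q_s}g(s,\cdot)=D(p_{u(r)}\|q_s)+\pi\|\Pi g(s,\cdot)\|.$$

We have $\Pi g=\Pi g_{u^\circ}$ and $\|p_{u(r)}-p_{u^\circ}\|_1\le C\Delta$. By Pinsker's inequality, a sufficiently large $C_2$ therefore ensures

$$\mathbb E_{Q_s}g(s,\cdot)\ge\kappa\,\mathbf 1\{s\notin\mathcal N\}.\tag{3.10}$$

Run this chain from $s_0$ for $n=\lfloor\eta/\Delta^2\rfloor$ steps, where $\eta$ is a small constant. Denote the states by $s_0,\ldots,s_n$. A subscript $t$ on $g$, $\sigma$, $e$ or $\xi$ refers to the transition out of $s_t$.

By (3.9a) and (3.10),

$$\mathbb E\sum_t\sigma_t=\mathbb E[Y(s_n)-Y(s_0)]-\mathbb E\sum_tg_t+\kappa n\le\kappa n.$$

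Thus (3.9b) gives

$$\mathbb E\sum_te_t\le C\Delta n\le C\sqrt{\eta n}.\tag{3.11}$$

The martingale $\Xi_k=\sum_{t<k}\xi_t$ has bounded increments, and their conditional variances are at least $c$. So $\mathbb E\Xi_n^2\asymp n$ and $\mathbb E\Xi_n^4\le Cn^2$. Hölder's inequality gives $\mathbb E|\Xi_n|\ge c\sqrt n$.

Fix $\eta$ small enough that (3.11) implies $\mathbb E|h(s_n)-h(s_0)|\ge c\sqrt n$. Then (3.9a) gives $\mathbb E[Y(s_n)-Y(s_0)]\le-cA^2\epsilon n$. Fix $A$ large enough that

$$\mathbb E[Y(s_n)-Y(s_0)]\le-2\epsilon n.\tag{3.12}$$

Since $\Delta$ is small, $n\asymp\Delta^{-2}$.

*Step 4: The fall requires many layers.* Apply the construction of Step 2 to the single comparator $u(r)$. It gives a function $Z$ with

$$\zeta:=\partial Z-g+\epsilon\ge0.$$

The function $L=Z-Y$ satisfies $\partial L\le\kappa+\zeta$. For each level $y\in\mathbb R$, define

$$\begin{aligned}\Gamma_y&=\{s\in\mathcal N:y-\kappa<L(s)\le y\},\\ \tau_y&=n\wedge\min\{t:s_t\in\Gamma_y\text{ or }L(s_t)>y\},\\ E_y&=\{\tau_y<n,\ s_{\tau_y}\in\Gamma_y\}.\end{aligned}$$

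We claim that, on every run,

$$L(s_n)-L(s_0)\le\sum_t\zeta_t+\kappa\sum_t\mathbf 1\{s_t\notin\mathcal N\}+\int\mathbf 1_{E_y}\,dy.\tag{3.13}$$

Take $y\in[L(s_0),L(s_n))$, and let $t$ be the first index with $L(s_{t+1})>y$. Then $L(s_t)\le y<L(s_t)+\kappa+\zeta_t$. There are three cases.

- If $y\ge L(s_t)+\kappa$, the levels assigned to this $t$ have measure at most $\zeta_t$.
- If $y<L(s_t)+\kappa$ and $s_t\notin\mathcal N$, they have measure at most $\kappa$.
- Otherwise $s_t\in\Gamma_y$, and $L$ has not yet exceeded $y$, so $E_y$ occurs.

This proves (3.13). Subtract it from the identity $Z(s_n)-Z(s_0)=\sum_t(g_t-\epsilon+\zeta_t)$. The terms $\zeta_t$ cancel. Taking expectations and using (3.10), we obtain

$$\mathbb E[Y(s_n)-Y(s_0)]\ge-\epsilon n-\int\mathbb P(E_y)\,dy.$$

Together with (3.12), this gives

$$\int\mathbb P(E_y)\,dy\ge\epsilon n.\tag{3.14}$$

*Step 5: The layers cannot be narrow.* This step is a discrete form of Tanaka's local time argument. Fix $y_0\in[0,\kappa)$, and write $\Gamma_j,\tau_j,E_j$ for the objects at level $y_0+j\kappa$, where $j\in\mathbb Z$.

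The sets $\Gamma_j$ are disjoint subsets of $\mathcal N$. The stopping times $\tau_j$ are nondecreasing in $j$. They equal $0$ for sufficiently small $j$ and $n$ for sufficiently large $j$. On $E_j$, we have $\tau_{j+1}>\tau_j$.

Take an independent copy of the run, marked by primes, and set

$$d_j=h(s_{\tau_j})-h(s'_{\tau'_j}),\qquad m_j=(\Xi_{\tau_{j+1}}-\Xi_{\tau_j})-(\Xi'_{\tau'_{j+1}}-\Xi'_{\tau'_j}).$$

By the definition of $e$,

$$\sum_j|d_{j+1}-d_j-m_j|\le\sum_t(e_t+e'_t).$$

Condition on the two runs up to $\tau_j$ and $\tau_j'$. By optional stopping, $m_j$ has conditional mean zero. Hence the conditional mean of $|d_j+m_j|$ is at least $|d_j|$.

Let $I_j$ be the event that $E_j$ and $E'_j$ both occur and $s_{\tau_j}=s'_{\tau'_j}$. On $I_j$, we have $d_j=0$, and each run takes at least one step before its next stopping time. Given also these next symbols $X$ and $X'$, the mean of $m_j$ is $\phi_1(X)-\phi_1(X')$. The symbols are conditionally independent and take every value with probability at least $\pi$. So on $I_j$, the conditional mean of $|d_j+m_j|$ is at least $c$. Therefore

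$$\mathbb E|d_j+m_j|\ge\mathbb E|d_j|+c\,\mathbb P(I_j).$$

Summing over $j$ and using (3.11),

$$c\sum_j\mathbb P(I_j)\le\mathbb E|h(s_n)-h(s'_n)|+2\,\mathbb E\sum_te_t\le C\sqrt n.$$

By independence and Cauchy–Schwarz, $\mathbb P(E_j)^2\le|\Gamma_j|\,\mathbb P(I_j)$. A second application of Cauchy–Schwarz gives

$$\sum_j\mathbb P(E_j)\le C|\mathcal N|^{1/2}n^{1/4}.$$

Integrate over $y_0$ and compare with (3.14):

$$\epsilon n\le C\kappa|\mathcal N|^{1/2}n^{1/4}.$$

Since $\kappa\asymp\Delta^2$ and $n\asymp\Delta^{-2}$, this says $|\mathcal N|\ge c\epsilon^2\Delta^{-7}$. By (3.5),

$$K\ge c\epsilon^2\Delta^{-(2d+6)}\ge c'\epsilon^{-(d+1)}J^{-(d+3)}.\qquad■$$

### D. Minimax consequences

**Corollary 3.3.** For $T\ge2$, $0\le V\le T$ and $K\ge1$, the infimum over $K$-state strategies with $P=\infty$ satisfies

$$\inf_{\mathcal A}R_T(\mathcal A,V)\asymp\log T+T^{1/3}V^{2/3}+TK^{-1/d}.$$

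*Proof:* For the upper bound, apply Theorem 3.1 with the largest power of two

$$w\le\min\{T,\ (T/V)^{2/3},\ (K/C)^{1/d}\}.$$

If $K<C$, a fixed prediction has regret $O(T)$, which suffices.

For the last term of the lower bound, draw a constant comparator $u$ uniformly from $\Lambda$. Choose each symbol to attain the maximum in (2.1). The regret in round $t$ is then at least $\frac14\min_s\|p_u-q_{t,s}\|_1$. The parameters for which this minimum is at most $\delta$ have volume at most $CK\delta^d$. The expected regret per round is therefore at least $cK^{-1/d}$.

The other two terms are standard and hold for unrestricted memory. A strategy defines a distribution on $\mathcal X^T$. As Shtarkov observed [14], its worst-case regret is consequently at least

$$\log\sum_{x^T}\max_{\boldsymbol u}\prod_tp_{u_t}(x_t)\tag{3.15}$$

for any finite set of admissible comparators $\boldsymbol u$.

For large $T$, take $k\asymp\sqrt T$ constant comparators spaced $C/\sqrt T$ apart in direction $e_1$. By Chebyshev's inequality, the empirical mean of $\phi_1$ identifies each of them with probability at least $1/2$. Thus (3.15) is at least $\log(k/2)$. For bounded $T$, two distinct comparators give a positive constant. This proves the $\log T$ term.

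Finally, let $n=\lceil(T/V)^{2/3}\rceil$. We may assume $n\le T$, since otherwise $T^{1/3}V^{2/3}<1$. Split time into $\lfloor T/n\rfloor$ blocks of length at least $n$. In each block, allow the two values $u^\circ\pm\delta e_1/\sqrt n$, where $u^\circ$ is interior to $\Lambda$ and $\delta\le1/2$ is a small constant. All these comparators have variation at most $Tn^{-3/2}\le V$.

By strong convexity of $\Phi$, the two laws of a block have Hellinger affinity at most $e^{-c}$. Their total variation distance is therefore bounded below. Each block thus contributes a factor of at least $1+c$ to the sum in (3.15), which proves the remaining term. ■

We can now state the main result.

**Corollary 3.4.** Let $0<v\le1$, and let $P\in\{1,2,4,\ldots\}\cup\{\infty\}$. Put

$$K_*=v^{-2d/3}\Big(1+\frac{v^{-2/3}}P\Big).$$

(a) Some strategy with period $P$ and at most $CK_*$ states has $\rho(\mathcal A,v)\le Cv^{2/3}$.

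(b) Every strategy with period $P$ and $K$ states has

$$\rho(\mathcal A,v)\ge c\,v^{2/3}\max\Big\{1,\ (K_*/K)^{1/(4d+10)}\Big\}.$$

*Proof:* For (a), use Theorem 3.1 with $w\le v^{-2/3}<2w$. If $P<w$, also store $\lfloor t/P\rfloor$ modulo $w/P$. This multiplies the number of states by $w/P$.

For (b), write $\rho=\rho(\mathcal A,v)$ and assume it is finite. Then all reachable predictions are positive. Corollary 3.3 gives $\rho\ge cv^{2/3}$ and $\rho\ge cK^{-1/d}$. Put $\epsilon=\max\{\rho,v^{2/3}\}$, so that $\epsilon\le C\rho$ and

$$K\ge c\epsilon^{-d}\ge c\,v^{-2d/3}\big(v^{2/3}/\epsilon\big)^{4d+10}.\tag{3.16}$$

This settles the case $P=\infty$.

For finite $P$, absorb the clock into the state. The result is a strategy with period 1 and at most $KP$ states. Take $J=4A^2\epsilon^3/v^2\ge1$. With $\Delta$ as in Theorem 3.2, we have $J=2\Delta\epsilon/v$.

To verify (C), consider a cycle of length $m$, with $N$ switches and regret $D>0$. Reach its initial state by a fixed prefix. Repeat the cycle

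$$\min\{T/m,\ vT/(2\Delta N)\}-O(1)$$

times, where the second entry is infinite if $N=0$. Then hold the comparator fixed and complete the sequence using (2.1). The total variation is at most $vT$. Letting $T\to\infty$ gives

$$\epsilon\ge D\min\{1/m,\ v/(2\Delta N)\},$$

so $D\le\epsilon m+JN$.

Theorem 3.2 now yields

$$KP\ge c\,v^{-2(d+1)/3}\big(v^{2/3}/\epsilon\big)^{4d+10}.$$

Combining this with (3.16) gives $K\ge cK_*(v^{2/3}/\epsilon)^{4d+10}$, which proves (b). ■

**Remark 3.1.** Integrality of $\phi$ is needed only for the upper bounds. The lower bounds also allow predictions outside the family, whereas Algorithm 1 predicts within it, with parameters in $\Lambda'$.

**Remark 3.2.** Corollary 3.4 fixes the threshold $K_*$ up to constants, but not the exact regret below it. For $P=1$ and $K\le K_*$, running Algorithm 1 with a smaller $w$ gives $\rho\le Cv^{2/3}(K_*/K)^{1/(d+1)}$. We have not closed the gap between this bound and part (b).

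## IV. Example: Bernoulli product distributions

The experiments of [1] use $\mathcal X=\{0,1\}^d$, $\phi(x)=x$ and $\Lambda=[-\alpha_0,\alpha_0]^d$. Here $\hat\theta$ is the coordinatewise clipped logit, so Algorithm 1 takes $O(d)$ arithmetic operations per round. We keep $d$ and $\alpha_0$ fixed.

At $V=1$, the bound of [1] is linear in $T$. Corollary 3.3 shows that the minimax order is $T^{1/3}$, and that attaining it with a clock takes $\Theta(T^{2d/3})$ states.

For sustained drift $v=\epsilon^{3/2}$, attaining the minimax order takes $(d+1)\log_2(1/\epsilon)+O(1)$ bits without a clock and $d\log_2(1/\epsilon)+O(1)$ bits with one. For $d=1$, the requirements for per-round regret of order $\epsilon$ are as follows.

| Comparators | Clock | States |
|---|---|---|
| Constant | No | $O(\epsilon^{-3/2})$, by [8] |
| Drift $\epsilon^{3/2}$ per round | Yes | $\Theta(\epsilon^{-1})$ |
| Drift $\epsilon^{3/2}$ per round | No | $\Theta(\epsilon^{-2})$ |

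The comparators simulated in [1] change by occasional jumps, and Theorem 3.2 covers this case too. Suppose a strategy without a clock has regret at most $\epsilon T+JN+o(T)$, uniformly over data and over comparators with $N$ jumps, where $J\ge1$. Repeating a cycle verifies (C). A cost per jump that is polylogarithmic in $1/\epsilon$ therefore requires at least $\epsilon^{-(d+1)}$ states, up to polylogarithmic factors.

## V. Summary

For a fixed finite-alphabet family with integer-valued statistic, mirror descent with occasional rescaling attains the minimax order of tracking regret. Its number of states is optimal up to a constant factor among deterministic strategies. The round number used in [1] is an essential part of that memory: at per-round regret $\epsilon$ on long sequences, withholding it multiplies the required number of states by $\Theta(1/\epsilon)$. We leave open the exact regret below this threshold, the case of randomized strategies, and matching upper bounds for non-integer statistics.
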